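# Uniqueness and amplitude of low-speed micro-shimmy in semilinear single-track vehicle models

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear single-track models with distributed tyres predict an oscillatory instability at low speed, called micro-shimmy, but not the motion that follows it. This paper determines that motion for the unsteered semilinear ODE-PDE model with rigid or flexible carcass and distributed Dahl friction, that is, the Friction with Bristle Dynamics (FrBD) model without damping terms or regularisation. Three assumptions are made. First, the friction coefficients and pressures satisfy mild conditions, which admit constant, exponential and parabolic profiles. Second, the stiffness moment of the rear axle exceeds that of the front axle, or it is smaller and the two natural frequencies have an irrational ratio. Third, a contact patch with nonzero trailing-edge pressure obeys two explicit bounds on its length. A dichotomy is then proved at every sufficiently low speed $v_x$, for all initial conditions up to a norm of order $1/v_x$. If the linearisation has no unstable eigenvalue, every solution returns to straight running. Otherwise, there is exactly one periodic orbit, it is orbitally asymptotically stable, and it attracts every solution that does not converge to the unstable equilibrium. Its amplitude and frequency are given asymptotically by two explicit scalar equations. For parabolic pressure, the orbit exists at all sufficiently low speeds, and its slip-angle amplitude has a positive limit as $v_x\to0$.

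**Keywords:** Single-track model; micro-shimmy; distributed friction; limit cycles; averaging; semilinear systems

## 1 Introduction

A rolling tyre retains a record of its recent lateral motion in the contact patch. Takács and Stépán showed that this memory allows small self-excited vibrations, termed *micro-shimmy*, in towed structures and four-wheeled vehicles [1, 2]. Linear stability charts have since been obtained for car-trailer combinations [3] and for vehicles with a compliant tyre carcass [4]. These charts locate the instability, but cannot tell how large the vibration becomes or whether it is periodic. Nor do they guarantee safe operation outside the unstable regions: for towed wheels with partial sliding, a stable oscillation can coexist with stable straight running [5, 6].

The semilinear single-track models of Romano, Aamo, Åslund and Frisk [7] make these questions accessible, because they describe limited friction without separate stick and slip zones. In [7], well-posedness is proved, stability charts are computed, and simulations indicate that friction attenuates micro-shimmy. Subsequent works treat local feedback stabilisation [8] and local stability when the tyre dynamics are fast [9], a regime opposite to the present one. Hopf bifurcations with modulus-type nonlinearities are analysed locally in [5] for a towed wheel, and in [10] for ordinary differential equations (ODEs). None of these results determines the long-term motion of the uncontrolled vehicle at low speed.

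The present paper does so for the unsteered model of [7] without damping terms or regularisation, under Hypotheses (H.1)-(H.3) of Sect. 2.2. There are three contributions, valid at sufficiently low speed $v_x$ and in a ball of radius proportional to $1/v_x$. First, the absence of unstable eigenvalues implies convergence to straight running, including on the stability boundary. Second, an unstable eigenvalue produces one stable periodic orbit and no other recurrent motion besides the equilibrium. Bistability, quasi-periodicity and chaos are thus excluded. Third, an asymptotic law gives the amplitude and frequency throughout each unstable speed interval. The speed threshold is obtained by compactness and is not explicit.

Averaging for delay equations is an established tool [11, 12], but several further difficulties arise here. The time spent by a bristle in the contact patch diverges as $v_x\to0$. The friction term is not smooth, so its harmonics may resonate with the second natural mode. The averaged equation is itself infinite-dimensional, and it can lose hyperbolicity at infinitely many low speeds.

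Section 2 presents the model and the hypotheses. Section 3 states the main theorem and applies it to the usual pressure distributions. Conclusions are drawn in Sect. 4, and Appendix A contains the proof of the theorem.

### Notation

The state space is $\mathcal X\triangleq\mathbb R^2\times L^2((0,1);\mathbb R^2)$. The index $i\in\{1,2\}$ refers to the front and rear axles, $j,k\in\{1,2\}$ refer to natural modes, and $\mathrm i$ is the imaginary unit. The symbols $c$ and $C$, without subscripts, denote positive constants independent of the speed. The mean of an almost periodic function of time is $\langle\cdot\rangle$, and a hat denotes the Laplace transform. A solution is *entire* if it is defined on the whole real line.

## 2 Semilinear single-track model

This section recalls the governing equations (Sect. 2.1) and introduces the quantities in which the results are expressed (Sect. 2.2).

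### 2.1 Model equations

With zero steering, the lateral velocity $v_y$, yaw rate $r$ and bristle deflections $z_i$ obey [7]

$$
m\dot v_y=-F_1-F_2-mv_xr,\qquad I_z\dot r=-l_1F_1+l_2F_2, \tag{1}
$$

$$
\partial_tz_i+V_i\partial_\xi z_i=-\kappa_iz_i+u_i,\quad \xi\in(0,1),\qquad z_i(0,t)=0. \tag{2}
$$

Here $v_1=v_y+l_1r$, $v_2=v_y-l_2r$, $V_i=v_x/L_i$, and

$$
\begin{aligned}
&\kappa_i=\frac{\sigma_i|v_i|}{\mu_i(v_i)},\qquad y_i=\int_0^1p_iz_i\,\mathrm d\xi,\qquad F_i=F_{zi}\sigma_iy_i,\\
&B_i=p_i(1)z_i(1,t)-\int_0^1p_i'z_i\,\mathrm d\xi,\qquad u_i=2\phi_iv_i+(1-\phi_i)(\kappa_iy_i+V_iB_i).
\end{aligned}
$$

The positive constants $m$, $I_z$, $l_i$, $L_i$, $F_{zi}$ and $\sigma_i$ are the mass, yaw inertia, axle distances, patch lengths, tyre loads and micro-stiffnesses. The functions $\mu_i$ and $p_i$ are the friction coefficients and normalised pressures. The parameter $\phi_i\in(0,1]$ describes the carcass, which is rigid when $\phi_i=1$.

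Solutions are understood in the mild sense in $\mathcal X$. Under (H.1) below they exist locally and are unique [7, Theorem 3.1]. The *linearisation* about straight running is obtained by setting $\kappa_i=0$.

### 2.2 Natural modes and hypotheses

Let $q_i\triangleq y_i/(2\phi_i)$ and $K_i\triangleq2\phi_iF_{zi}\sigma_i$. Integrating Eq. (2) against $p_i$ gives

$$
F_i=K_iq_i,\qquad \dot q_i=v_i-\phi_i\kappa_iq_i-\tfrac12V_iB_i. \tag{3}
$$

For $v_x=0$ and $\kappa_i=0$, the vehicle is therefore a rigid body on two lateral springs $K_i$. Its natural frequencies $\omega_j$ and its mode shapes $(Y_j,\Psi_j)$ in the $(v_y,r)$-plane satisfy

$$
mY_jY_k+I_z\Psi_j\Psi_k=\delta_{jk},\qquad \sum_iK_ie_{ij}e_{ik}=\omega_j^2\delta_{jk},
$$

where $e_{1j}\triangleq Y_j+l_1\Psi_j$ and $e_{2j}\triangleq Y_j-l_2\Psi_j$.

Orthogonality implies $Y_1\Psi_1+Y_2\Psi_2=0$. The off-diagonal entry of the stiffness matrix is $l_1K_1-l_2K_2$. When it is nonzero, $\omega_1\ne\omega_2$, and the modes can be numbered so that

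$$
g\triangleq-\tfrac12mY_1\Psi_1>0 .
$$

The term $-mv_xr$ in Eq. (1) then excites mode 1 and damps mode 2. If $l_1K_1<l_2K_2$, the faster mode has components of opposite sign, so $\omega_1>\omega_2$. In all cases, $g\le\frac14\sqrt{m/I_z}$.

The energy fractions $b_{ij}\triangleq K_ie_{ij}^2/\omega_j^2$ satisfy $\sum_ib_{ij}=1$. Define

$$
d_j\triangleq\sum_i\frac{\phi_ib_{ij}p_i(0)}{2L_i},\quad
f_{ij}\triangleq\frac{\phi_ib_{ij}p_i(1)}{2L_i},\quad
c_i\triangleq\frac{2\sigma_i|e_{i1}|}{\pi\mu_i(0)},\quad
\beta\triangleq\frac13\sum_i\phi_ib_{i1}c_i>0,
$$

and abbreviate $d=d_1$ and $f_i=f_{i1}$. None of these quantities depends on the speed. The following Hypotheses are assumed throughout.

**(H.1)** Each $\mu_i$ is locally Lipschitz, with $c\le\mu_i(v)\le C(1+|v|)$. Each $p_i\in C^1([0,1])$ is positive on $(0,1)$, has unit integral, and satisfies $p_i(1)\le\min\{1,p_i(0)\}$.

**(H.2)** Either $l_1K_1<l_2K_2$, or $l_1K_1>l_2K_2$ and $\omega_2/\omega_1$ is irrational.

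**(H.3)** Every axle with $p_i(1)>0$ satisfies $gL_i\le1/20$ and $gc_iL_i\le1.9\,\beta$.

Hypothesis (H.1) admits the three pressure profiles of [7], and implies

$$
\sum_if_{ij}\le d_j,\qquad\sum_if_{ij}L_i\le\tfrac12. \tag{4}
$$

The vehicle of [7, Table 2], with either carcass, has $l_1K_1<l_2K_2$, $gL_i<0.025$ and $gc_iL_i<0.1\,\beta$.

## 3 Micro-shimmy limit cycles

The amplitude law is introduced in Sect. 3.1. Section 3.2 states the main theorem, and Sect. 3.3 discusses its consequences.

### 3.1 Amplitude law

Given two phases $\theta_1,\theta_2$ and $R\ge0$, define real numbers $\Phi(R)$ and $\nu(R)$ by

$$
\Phi+\mathrm i\nu=g-d-\beta R+\sum_if_iG_i,\qquad G_i\triangleq \mathrm e^{-\mathrm i\theta_i-L_i(\mathrm i\nu+c_iR)}. \tag{5}
$$

By Eq. (4), the imaginary part is a contractive fixed-point equation for $\nu$. Hence $\Phi$ and $\nu$ are well defined and smooth in $(R,\theta_1,\theta_2)$.

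Friction damps the oscillation directly, but it also erases the memory of the patch, which may itself be stabilising. The next lemma shows that the first effect prevails.

**Lemma 3.1.** *Suppose that $G_i\in\mathbb C$ satisfy $\sum_if_i(|G_i|-\operatorname{Re}G_i)\le g$. Then*

$$
\ell(G)\triangleq-\frac{\beta+\sum_if_iL_ic_iG_i}{1+\sum_if_iL_iG_i}
$$

*has negative real part.*

*Proof.* Let $w\in\mathbb C$ have real part $x$, with $|w|-x\le D<2$. Then $x\ge-D/2>-1$ and

$$
(\operatorname{Im}w)^2\le D(2x+D)\le\frac{D}{2-D}(1+x)^2 .
$$

Thus $|\arg(1+w)|<\pi/2$ and $\sin^2\arg(1+w)\le D/2$. By (H.3), this applies to $w=\sum f_iL_iG_i$ with $D=1/20$, and to $w=\beta^{-1}\sum f_iL_ic_iG_i$ with $D=1.9$. The two squared sines add up to less than one, so the two arguments differ by less than $\pi/2$. ∎

**Proposition 3.1.** *The function $\Phi$ has a positive zero if and only if $\Phi(0)>0$, and this zero is unique. The equation*

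$$
\lambda=g-d+\sum_if_i\mathrm e^{-\mathrm i\theta_i-\lambda L_i} \tag{6}
$$

*has a root with $\operatorname{Re}\lambda\ge0$ if and only if $\Phi(0)\ge0$. This root is unique, and $\operatorname{Re}\lambda$ has the sign of $\Phi(0)$.*

*Proof.* Where $\Phi\ge0$, Eqs. (4) and (5) give

$$
\sum_if_i(|G_i|-\operatorname{Re}G_i)\le g-\beta R-\Phi\le g. \tag{7}
$$

Let $S=\sum f_iL_iG_i$, so that $|S|\le1/2$. Differentiating Eq. (5) yields $\Phi'/(1+S)+\mathrm i\nu'=\ell(G)$. By Lemma 3.1, $\Phi'<0$ wherever $\Phi\ge0$. Since $\Phi\to-\infty$, the first claim follows.

With $\lambda=R+\mathrm i\nu$, Eq. (6) is Eq. (5) with $\Phi=0$ and with $\beta$ and $c_i$ replaced by one. This replacement preserves $\Phi(0)$ and gives $\ell=-1$. The modified function therefore decreases strictly from $\Phi(0)$ to $-\infty$, which proves the second claim. ∎

Let $R_*$ be the positive zero of $\Phi$, with $R_*=0$ when $\Phi(0)\le0$, and let $\nu_*\triangleq\nu(R_*)$. Both depend continuously on the phases, since $\Phi>0$ on $[0,R_*)$ and $\Phi<0$ on $(R_*,\infty)$. At speed $v_x$, they are evaluated at

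$$
\theta_i=\omega_1L_i/v_x .
$$

### 3.2 Main result

**Theorem 3.1** (Low-speed dynamics). *Suppose that (H.1)-(H.3) hold. There exist $v_0,\rho_0>0$ such that the following holds for every $v_x\in(0,v_0]$, where $\mathcal B\subset\mathcal X$ is the ball of radius $\rho_0/v_x$ about zero.*

*(a) If the linearisation has no eigenvalue with positive real part, then zero is asymptotically stable, and every solution of Eqs. (1)-(2) starting in $\mathcal B$ converges to it.*

*(b) Otherwise, zero is unstable and exactly one nonconstant periodic orbit $\Gamma$ meets $\mathcal B$. This orbit is orbitally asymptotically stable, and every solution starting in $\mathcal B$ converges either to $\Gamma$ or to zero. In a neighbourhood of zero, the initial conditions whose solutions converge to zero lie on a Lipschitz manifold of codimension at least two.*

*Moreover, as $v_x\to0$:*

*(c) For each $\delta>0$ and all sufficiently small $v_x$, case (a) occurs if $\Phi(0)\le-\delta$, and case (b) occurs if $\Phi(0)\ge\delta$.*

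*(d) In case (b), the angular frequency of $\Gamma$ is $\Omega=\omega_1+v_x\nu_*+o(v_x)$. For a suitable time origin, and uniformly in $t$, the slip angles and axle forces on $\Gamma$ satisfy*

$$
\frac{v_i(t)}{v_x}=e_{i1}R_*\cos\Omega t+o(1),\qquad
F_i(t)=v_x\frac{K_ie_{i1}}{\omega_1}R_*\sin\Omega t+o(v_x).
$$

*Proof.* See Appendix A. ∎

Friction thus cannot remove the linear instability, but it confines the vibration to a single amplitude. The velocities and forces are of order $v_x$, which gives a quantitative meaning to the prefix "micro".

### 3.3 Effect of the pressure distribution

**Corollary 3.1.** *Suppose that (H.1)-(H.3) hold.*

*(i) If both pressures vanish at both edges, as for the parabolic profile, then (H.3) is void, case (b) occurs at every sufficiently low speed, and $R_*=g/\beta$.*

*(ii) If $g>d-\sum_if_i$, as is always true for constant pressures, then case (b) occurs on speed intervals that accumulate at zero.*

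*(iii) If $g<d-\sum_if_i$, then case (a) occurs at every sufficiently low speed.*

*Proof.* In (i), $\Phi(R)=g-\beta R$. In general, $\Phi(0)\le g-d+\sum f_i$, with equality when both phases vanish modulo $2\pi$. By Dirichlet's approximation theorem, the phases come arbitrarily close to this point at arbitrarily low speeds. The claims follow from Theorem 3.1(c). ∎

The amplitude law is especially simple when $I_z=ml_1l_2$, which is nearly true for the vehicle of [7]. With $l=l_1+l_2$, one then has $e_{11}=0$, $b_{21}=1$ and $g=1/(2l)$. For parabolic pressure, the amplitude of the rear slip angle converges to

$$
\frac{3\pi}{4}\,\frac{\mu_2(0)}{\phi_2\sigma_2\,l}.
$$

This is about $0.13^\circ$ for $\mu_2(0)=\phi_2=1$, $\sigma_2=408\ \mathrm m^{-1}$ and $l=2.6$ m. For constant pressure, the leading-order amplitude is $\pi\mu_2(0)x/(2\sigma_2L_2)$. When $\Phi(0)>0$, the number $x=c_2L_2R_*>0$ is determined by

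$$
1+\frac23x-\mathrm e^{-x}\cos\vartheta=\frac{L_2}{\phi_2l},\qquad
\vartheta+\frac{\phi_2}{2}\mathrm e^{-x}\sin\vartheta=\frac{\omega_1L_2}{v_x}. \tag{8}
$$

**Remark 3.1.** Proposition 3.1 fails without the second bound in (H.3). For $\vartheta=\pi$, the left-hand side of the first equation in (8) initially decreases from the value two. If $L_2/(\phi_2l)$ is slightly below two, then $\Phi(0)<0$ and $\Phi$ has two positive zeros. This example requires a relaxation length $L_2/(2\phi_2)$ close to the wheelbase.

## 4 Conclusions

Under (H.1)-(H.3), at sufficiently low speed and for initial conditions up to order $1/v_x$, the unsteered single-track model with distributed Dahl friction has only two possible long-term motions: straight running and one micro-shimmy limit cycle. The linear spectrum decides which is stable, so linear stability charts are also nonlinear ones in this regime. Equation (5) supplies the amplitude and frequency that the charts do not provide.

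Since $v_0$ is not explicit, no claim is made for any particular speed simulated in [7]. An effective threshold remains open. So do the cases excluded by (H.2), and the effects of steering, micro-damping and regularisation.

## Appendix A. Technical results and proofs

Throughout, $\epsilon\triangleq v_x$. Section A.1 constructs an attractor and rewrites the dynamics on it. Section A.2 analyses an amplitude equation, and Sect. A.3 shows that this equation governs the limit $\epsilon\to0$. Section A.4 then proves the theorem.

### A.1 Attractor and memory form

**Lemma A.1** (Attractor). *There is $\rho_0>0$ such that, for small $\epsilon$, the solutions starting in $\mathcal B$ are global and are uniformly attracted by a compact, invariant, Lyapunov stable set $\mathcal A$. This set lies in the ball of radius $C\epsilon$ and contains every entire solution whose past lies in $\mathcal B$.*

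*Proof.* Initial conditions in the domain of the linear generator give strong solutions [13, Theorem 6.1.6]. The computations are made for these, and the conclusions extend by density and continuous dependence. The axle index is omitted where possible.

*Step 1: energy inequality.* The function $\eta=y-z$ satisfies

$$
\partial_t\eta+V\partial_\xi\eta=-\kappa\eta-VB,\qquad\eta(0)=y,\qquad\int_0^1p\eta=0 .
$$

Let $P(\xi)=\int_\xi^1p$, which is the weight used in entropy estimates for renewal equations [14]. Set $\bar P=\int P$, $\bar\eta=\int P\eta/\bar P$ and $\chi=\eta-\bar\eta$. Then

$$
\partial_t\chi+V\partial_\xi\chi=-\kappa\chi-Vy/\bar P,\qquad\chi(0)=y-\bar\eta,\qquad\int P\chi=0,\qquad\int p\chi=-\bar\eta .
$$

In particular, the $L^2$ norms of $\chi$ and $\eta$ are equivalent, and $|B|\le C(|y|+\|\chi\|+|\chi(1)|)$. Integration by parts gives

$$
\begin{aligned}
\frac{\mathrm d}{\mathrm dt}\int P\chi^2&\le V\Big(y^2-2y\bar\eta-\int p\eta^2\Big),\\
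\frac{\mathrm d}{\mathrm dt}\int(2-\xi)\chi^2&\le V\Big(2(y-\bar\eta)^2-\chi(1)^2-\|\chi\|^2+C|y|\|\chi\|\Big).
\end{aligned}
$$

Since $p>0$ on $(0,1)$, splitting off the set where $p$ is small gives $\bar\eta^2\le\delta\|\chi\|^2+C_\delta\int p\eta^2$ for every $\delta>0$. For large $M_0$, the functionals $E_i=\int(M_0P_i+2-\xi)\chi_i^2$ therefore satisfy

$$
\dot E_i\le V_i\big(Cy_i^2-\tfrac12\|\chi_i\|^2-\chi_i(1)^2\big).
$$

Let $E_0=\frac12(mv_y^2+I_zr^2+\sum K_iq_i^2)$. By Eqs. (1) and (3),

$$
\dot E_0=-m\epsilon v_yr-\sum_iK_i\big(\phi_i\kappa_iq_i^2+\tfrac12V_iB_iq_i\big).
$$

The sum $E=E_0+E_1+E_2$ is equivalent to the squared norm of $\mathcal X$, and for some $c_0>0$

$$
\dot E\le\epsilon\Big(CE_0-2c_0E-c_0\sum_iB_i^2\Big)-c_0\sum_i\kappa_iq_i^2. \tag{9}
$$

In particular, $\dot E\le C\epsilon E$, so solutions are global.

*Step 2: decay.* There is $M$ such that

$$
\epsilon\le1/M,\quad M\epsilon\le\sqrt{E(0)}\le1/(M\epsilon)\quad\Longrightarrow\quad E(1)\le(1-c_0\epsilon)E(0). \tag{10}
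$$

Otherwise, there are counterexamples with $E(0)=\rho^2$ and $\epsilon,\ \epsilon/\rho,\ \epsilon\rho\to0$. For these, $E=(1+O(\epsilon))\rho^2$ on $[0,1]$, and integrating Eq. (9) gives

$$
\int_0^1E_0\ge c\rho^2,\qquad\int_0^1B_i^2\le C\rho^2,\qquad\int_0^1\kappa_iq_i^2\le C\epsilon\rho^2 .
$$

Since $\kappa_i\le C\rho$, the last two terms of Eq. (3), divided by $\rho$, tend to zero in $L^2(0,1)$. A subsequence of $(v_i,q_i)/\rho$ thus converges uniformly to a nonzero motion $(\bar v_i,\bar q_i)$ of the undamped body on two springs.

By (H.1), $\kappa_i\ge c\min\{1,\rho\}\min\{1,|v_i|/\rho\}$. The third bound above then gives $\bar v_i\bar q_i\equiv0$. As $\dot{\bar q}_i=\bar v_i$, each $\bar q_i$ is constant and $\bar v_i=0$. Equation (1) now forces $\bar q_i=0$, a contradiction.

By Eq. (10), for suitable $\rho_0$, all solutions starting in $\mathcal B$ remain in a ball of radius $C\epsilon$ after a common time.

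*Step 3: compactness.* By Eq. (3), $u=2v-(\phi^{-1}-1)\dot y$. For $t\ge1/V$, integration along characteristics gives

$$
z(\xi,t)=\int_{t-\xi/V}^t\exp\Big(-\int_{t'}^t\kappa\Big)u(t')\,\mathrm dt'. \tag{11}
$$

Integrating the term $\dot y$ by parts expresses $z$ through the continuous functions $v$ and $y$ alone. In that form, the identity extends to mild solutions. Hence $z$, $B$, $\dot y$ and $u$ are continuous and uniformly bounded for $t\ge1/V$, and Eq. (11) bounds $z(\cdot,t)$ in $C^1$ for $t\ge2/V$. The semiflow is therefore eventually compact, and the $\omega$-limit set of $\mathcal B$ has the stated properties. ∎

Equation (11) also shows that a solution in $\mathcal A$ is determined by the past of $(v_i,q_i)$.

**Lemma A.2** (Memory form). *There are measures $\mathfrak m_i=p_i(0)\delta_0-p_i(1)\delta_1+k_i(\xi)\,\mathrm d\xi$ on $[0,\infty)$, with $\int\mathrm e^{c\xi}|k_i|<\infty$, such that every solution in $\mathcal A$ satisfies*

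$$
B_i(t)=\int\exp\Big(-\int_{t-\xi/V_i}^t\kappa_i\Big)\,y_i(t-\xi/V_i)\,\mathfrak m_i(\mathrm d\xi).
$$

*Proof.* The only zero of $1-\hat p$ in $\operatorname{Re}\lambda\ge0$ is the simple one at the origin. Since $\hat p=O(1/|\lambda|)$ in $\operatorname{Re}\lambda\ge-1$, the same holds in a half-plane $\operatorname{Re}\lambda\ge-2c$. Define

$$
\hat{\mathfrak m}=\frac{\lambda\hat p}{1-\hat p}=\lambda\hat p+\frac{\lambda\hat p^2}{1-\hat p}.
$$

The first term is the transform of $p(0)\delta_0-p(1)\delta_1+p'\,\mathrm d\xi$. The second is holomorphic and $O(1/(1+|\lambda|))$ in that half-plane. By the Paley-Wiener theorem, it is the transform of a function in $\mathrm e^{-2c\xi}L^2(0,\infty)$. Thus $\mathfrak m$ has the required form. Since $\hat P=(1-\hat p)/\lambda$, it satisfies $\mathfrak m*P=p$.

Denote the right-hand side of the claimed identity by $\mathfrak m\star y$, and use the same notation for other measures. The exponential factors multiply, so $\mathfrak m\star(P\star u)=(\mathfrak m*P)\star u$. Since $y=\int P\,\partial_\xi z$ and $B=\int p\,\partial_\xi z$, Eq. (11) gives $Vy=P\star u$ and $VB=p\star u$. The identity follows. ∎

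Introduce the travelled distance $s=\epsilon t$, and complex modal coordinates $Z=(Z_1,Z_2)$ through $(v_y,r)=\epsilon\sum_j(Y_j,\Psi_j)\operatorname{Re}Z_j$ and

$$
\alpha_i\triangleq\frac{v_i}{\epsilon}=\sum_je_{ij}\operatorname{Re}Z_j,\qquad
Q_i\triangleq\frac{q_i}{\epsilon}=\sum_j\frac{e_{ij}}{\omega_j}\operatorname{Im}Z_j .
$$

Solutions in $\mathcal A$ satisfy $|Z|\le C$ and, with $a=1$,

$$
\begin{aligned}
Z_j'&=\frac{\mathrm i\omega_j}{\epsilon}Z_j-mY_j\sum_k\Psi_k\operatorname{Re}Z_k-\frac{\mathrm i}{\omega_j}\sum_i\phi_iK_ie_{ij}T_i,\\
T_i(s)&=n_i(s)Q_i(s)+\frac1{L_i}\int\Pi_i(s,\xi)\,Q_i(s-L_i\xi)\,\mathfrak m_i(\mathrm d\xi),\\
n_i&=\frac{\sigma_i|a\alpha_i|}{\mu_i(\epsilon a\alpha_i)},\qquad\Pi_i(s,\xi)=\exp\Big(-\int_{s-L_i\xi}^sn_i\Big).
\end{aligned} \tag{12}
$$

This system is denoted by $(\mathrm E_a)$, for $a\ge0$. If $Z$ solves $(\mathrm E_1)$ and $a>0$, then $Z/a$ solves $(\mathrm E_a)$. The system $(\mathrm E_0)$ is linear.

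### A.2 Dynamics of the amplitude equation

The equation to be studied is

$$
A'=(g-d-a\beta|A|)A+\sum_if_i\mathrm e^{-\mathrm i\theta_i}\exp\Big(-ac_i\int_{s-L_i}^s|A|\Big)A(s-L_i). \tag{13}
$$

For $a=1$, a *rotating wave* $R\,\mathrm e^{\mathrm i(\nu s+\varphi_0)}$ with $R>0$ is a solution exactly when $R=R_*$ and $\nu=\nu_*$.

In this subsection, the unit of length is chosen so that $g=1/20$. By (H.3), $L_i\le1$ whenever $f_i>0$. For a reference point $s_0$, let

$$
[U]_\gamma\triangleq\sup_{s\le s_0}\mathrm e^{\gamma(s-s_0)}|U(s)| .
$$

Integrating $U'$ backwards from $s_0$ gives

$$
[U]_\gamma\le\max\big\{|U(s_0)|,\ [U']_\gamma/\gamma\big\}. \tag{14}
$$

The use of such weights comes from the Ryabov-Driver theory of small delays [15].

**Proposition A.1** (Entire solutions). *Let $A\not\equiv0$ be a bounded entire solution of Eq. (13) with $a=1$. Then $\Phi(0)>0$. Moreover, either $A$ is a rotating wave, or $|A|$ increases strictly from $0$ to $R_*$.*

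*Proof.* Write $R=|A|$, $\bar R=\sup R$ and $\Pi_i(s)=\exp(-c_i\int_{s-L_i}^sR)$.

*Step 1: size of the nonlinear terms.* The first claim is

$$
N\triangleq\beta\bar R+\sum_if_i\big(1-\mathrm e^{-c_iL_i\bar R}\big)\le\frac1{18}. \tag{15}
$$

For this step, one may pass to a limit of translates and assume $R(0)=\bar R$. Let $D=\bar R-R\ge0$. Equations (4) and (13) give

$$
\Big(D+\sum_if_i\int_{s-L_i}^sD\Big)'\ge-g\bar R .
$$

Integrating up to zero yields $\max_{[-1,0]}D\le g\bar R+\frac12\max_{[-1,0]}D$. Hence $R\ge0.9\bar R$ on $[-1,0]$. Since $R'(0)=0$, it follows that

$$
\beta\bar R+\sum_if_i\big(1-\mathrm e^{-0.9c_iL_i\bar R}\big)\le g .
$$

By concavity, the left-hand side is at least $0.9N$. This proves Eq. (15).

*Step 2: $A$ has no zeros.* Let $\bar\Pi_i$ be the midpoint of $[\mathrm e^{-c_iL_i\bar R},1]$. As in Eq. (5), there are real $\bar\Phi$ and $\bar\nu$ with

$$
\bar\Phi+\mathrm i\bar\nu=g-d-\tfrac12\beta\bar R+\sum_if_i\bar\Pi_i\mathrm e^{-\mathrm i\theta_i-\mathrm i\bar\nu L_i}.
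$$

The function $U=A\mathrm e^{-\mathrm i\bar\nu s}$ satisfies

$$
|U'-\bar\Phi U|\le\frac N2|U|+\sum_if_i\int_{s-L_i}^s|U'|. \tag{16}
$$

Suppose that $|\bar\Phi|>N/\sqrt3$, and put $X^2=\int_{-\tau}^\tau(|U'|^2+\bar\Phi^2|U|^2)$. The squared $L^2(-\tau,\tau)$ norm of the left-hand side of Eq. (16) is $X^2+O(1)$, uniformly in $\tau$. The norm of the right-hand side is at most

$$
\tfrac12\big(1+N^2/\bar\Phi^2\big)^{1/2}X+O(1).
$$

The coefficient of $X$ is less than one, so $U\in H^1(\mathbb R)$. The same estimate on $\mathbb R$ has no $O(1)$ terms and gives $U=0$, a contradiction.

Thus $|\bar\Phi|+N/2<0.06$. With $\gamma=1/7$, Eq. (16) gives

$$
[U']_\gamma\le0.06\,[U]_\gamma+\frac{\mathrm e^\gamma-1}{2\gamma}[U']_\gamma\le0.06\,[U]_\gamma+0.54\,[U']_\gamma .
$$

Since $0.06/0.46<1/7$, Eq. (14) implies $[U]_\gamma=|U(s_0)|$. As $s_0$ is arbitrary, $|U'|\le|U|/7$ everywhere. In particular, $A$ has no zeros and $R(s-L_i)\le\mathrm e^{1/7}R(s)$.

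*Step 3: $R$ is monotone.* Let $\zeta=A'/A$ and $x=\operatorname{Re}\zeta=R'/R$. Then

$$
\zeta=g-d-\beta R+\sum_if_iG_i(s),\qquad G_i(s)=\Pi_i(s)\exp\Big(-\mathrm i\theta_i-\int_{s-L_i}^s\zeta\Big), \tag{17}
$$

with $|G_i|\le\mathrm e^{1/7}\Pi_i$. Both $\zeta$ and $\zeta'$ are bounded, and

$$
\zeta'=-\beta Rx-\sum_if_iG_i\int_{s-L_i}^s(\zeta'+c_iRx).
$$

Use Eq. (15) and the inequality $\Pi_i\int_{s-L_i}^sc_iR\le1-\Pi_i$ to obtain

$$
[\zeta']_{1/2}\le\mathrm e^{1/7}(\mathrm e^{1/2}-1)[\zeta']_{1/2}+\mathrm e^{9/14}N[x]_{1/2}\le0.75\,[\zeta']_{1/2}+0.11\,[x]_{1/2}. \tag{18}
$$

Hence $[\zeta']_{1/2}\le0.44\,[x]_{1/2}$. Applying Eq. (14) to $x$ gives $|\zeta'|\le0.44\,|x|$ everywhere. Either $x\equiv0$ and $A$ is a rotating wave, or $x$ never vanishes.

*Step 4: direction.* In the second case, $R$ has two distinct limits at $\pm\infty$. At an end with a positive limit, translates of $A$ subconverge to a solution of constant modulus, which is a rotating wave by Step 3. Therefore $\Phi(0)>0$, and the limits are $0$ and $R_*$.

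Suppose that $R\to0$ at $+\infty$, and let $\lambda$ be the root of Eq. (6) with positive real part. Subtracting Eq. (6) from Eq. (17) gives

$$
\limsup_{s\to\infty}|\zeta-\lambda|\le\tfrac12\mathrm e^{1/7}\limsup_{s\to\infty}|\zeta-\lambda| .
$$

Then $\zeta\to\lambda$, which contradicts $x<0$. ∎

When $\Phi(0)\ge0$, let $G_i$ be given by Eq. (5) at $R=R_*$. For $\iota\in\{0,1\}$, consider the variational equation

$$
h'=-\beta\varrho-\sum_if_iG_i\int_{s-L_i}^s(h'+c_i\varrho),\qquad\varrho=\iota+R_*\operatorname{Re}h. \tag{19}
$$

**Proposition A.2** (Nondegeneracy). *Let $\Phi(0)\ge0$ and $\iota=0$. For sufficiently small $\gamma>0$, every solution of Eq. (19) on $(-\infty,s_0]$ with $[h]_\gamma<\infty$ is constant and satisfies $R_*\operatorname{Re}h=0$.*

*Proof.* Take $s_0=0$, and consider solutions with $[h]_{1/2}<\infty$. The equation shows that $[h']_{1/2}$ is finite as well. Estimate (18) holds with $(h',\operatorname{Re}h)$ in place of $(\zeta',x)$ and $\bar R=R_*$. If $R_*=0$, then $N=0$ and $h'=0$.

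Let $R_*>0$. By Eq. (14), $\operatorname{Re}h(0)=0$ implies $\operatorname{Re}h\equiv0$ and $h'\equiv0$. Suppose that there is a solution with $\operatorname{Re}h(0)=1$. Applying the preceding implication to $h(\cdot-\tau)-(\operatorname{Re}h(-\tau))\,h$, for $\tau\ge0$, gives

$$
\operatorname{Re}h=\mathrm e^{\lambda_*s},\qquad h'=\zeta\mathrm e^{\lambda_*s},\qquad\lambda_*=\operatorname{Re}\zeta .
$$

The same implication shows that $\lambda_*$ does not depend on $h$. Substitution into Eq. (19) yields

$$
\zeta=R_*\,\ell(\tilde G),\qquad\tilde G_i=\frac{G_i}{L_i}\int_0^{L_i}\mathrm e^{-\lambda_*\tau}\,\mathrm d\tau .
$$

If $\lambda_*\ge0$, then $\tilde G_i/G_i\in(0,1]$, and Eq. (7) and Lemma 3.1 give $\operatorname{Re}\zeta<0$, a contradiction. Hence $\lambda_*<0$, and any $\gamma<\min\{1/2,|\lambda_*|\}$ excludes this solution. ∎

If $\Phi(0)=0$, the substitution $A=h\mathrm e^{\mathrm i\nu_*s}$ turns Eq. (13) with $a=0$ into Eq. (19) with $\iota=0$. In that case, Eq. (19) with $\iota=1$ has the particular solution $h=\ell(G)s$.

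### A.3 Averaging

From now on, $\epsilon$ tends to zero along a sequence on which $\omega_jL_i/\epsilon\to\theta_{ij}$ modulo $2\pi$. The sequence index is suppressed, and subsequences are taken where needed. The quantities $\Phi$, $R_*$ and $\nu_*$ refer to the limiting phases $\theta_i=\theta_{i1}$. The *envelope* of $Z$ is the pair $(Z_j\mathrm e^{-\mathrm i\omega_js/\epsilon})_{j=1,2}$, and convergence of envelopes is locally uniform.

Fix $\gamma>0$ small enough for Proposition A.2, when it applies, and such that

$$
\int(1+\xi)\mathrm e^{\gamma L_i\xi}|\mathfrak m_i|(\mathrm d\xi)<\infty,\qquad\sum_if_{i2}\mathrm e^{\gamma L_i}<g+d_2-\gamma. \tag{20}
$$

The following elementary fact is used. If $F(s,\varphi_1,\varphi_2)$ is continuous and $2\pi$-periodic in both angles, then

$$
F(s,\omega_1s/\epsilon,\omega_2s/\epsilon)\rightharpoonup\langle F(s,\omega_1t,\omega_2t)\rangle\quad\text{weakly in }L^1_{\rm loc}. \tag{21}
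$$

For trigonometric polynomials this is the Riemann-Lebesgue lemma, and the general case follows by approximation.

The next lemma shows that friction does not feed mode 2 on average. Its proof uses translates in the manner of M. Riesz's proof of Bernstein's inequality.

**Lemma A.3** (No energy transfer). *Let $Q=S_1+S_2$, where $S_j(t)$ is a real sinusoid of frequency $\omega_j$. Then $J\triangleq\langle|\dot Q|\,Q\,S_2\rangle\ge0$.*

*Proof.* If $\omega_2/\omega_1$ is irrational, the mean is an integral over two independent angles, with $S_j$ proportional to $\sin\varphi_j$. The symmetry $\varphi_1\mapsto-\varphi_1$ gives $J=\langle|\dot Q|S_2^2\rangle$.

Otherwise, (H.2) gives $\omega_2<\omega_1$. With $w=\dot Q$ and $\tau=\pi/\omega_1$,

$$
w(t)+\tfrac12\big(w(t+\tau)+w(t-\tau)\big)=(1+\cos\omega_2\tau)\,\dot S_2(t).
$$

Multiply by $|w|w$ and average. Hölder's inequality gives $\langle|w|w\dot S_2\rangle\ge0$. Since $\omega_1^2Q=-\dot w+(\omega_1^2-\omega_2^2)S_2$, integration by parts yields

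$$
\omega_1^2J=\tfrac12\langle|w|w\dot S_2\rangle+(\omega_1^2-\omega_2^2)\langle|w|S_2^2\rangle\ge0. \qquad ∎
$$

In the next two lemmas, $s_+$ is either zero or a sequence tending to $+\infty$. The limits are accordingly defined on $(-\infty,0]$ or on $\mathbb R$.

**Lemma A.4** (Limits of solutions). *Suppose that one of the following holds:*

*(i) $Z$ is a uniformly bounded sequence of entire solutions of $(\mathrm E_a)$, and the parameters $a$ converge;*

*(ii) $a=0$, $|Z|\le C\mathrm e^{-\gamma s}$ for $s\le s_+$, and $Z$ solves $(\mathrm E_0)$ there with an additional forcing bounded by $o(1)\mathrm e^{-\gamma s}$.*

*Then the envelopes subconverge to $(A,0)$, where $A$ solves Eq. (13) with the limiting value of $a$.*

*Proof.* By Eq. (12), the envelopes are locally equi-Lipschitz. Let $(A_1,A_2)$ be a limit. By Eq. (21), $n_i$ converges weakly, so $\Pi_i$ converges locally uniformly. The contribution of $k_i$ to $T_i$ is then an oscillatory integral with a convergent, integrably dominated amplitude. It tends to zero by the Riemann-Lebesgue lemma.

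Applying Eq. (21) to the remaining terms, and using $\omega_1\ne\omega_2$, gives

$$
A_j'=(\pm g-d_j)A_j+\sum_if_{ij}\mathrm e^{-\mathrm i\theta_{ij}}\Pi_i(s,1)A_j(s-L_i)-\frac{\mathrm i}{\omega_j}\sum_i\phi_iK_ie_{ij}\langle n_iQ_i\mathrm e^{-\mathrm i\omega_jt}\rangle .
$$

The upper sign applies to $j=1$. Inside the means, $Z_j=A_j(s)\mathrm e^{\mathrm i\omega_jt}$ with $s$ frozen, and $n_i=a\sigma_i|\dot Q_i|/\mu_i(0)$.

The last term contributes $-\sum_i\phi_iK_i\langle n_iQ_iS_{i2}\rangle$ to $\frac12(|A_2|^2)'$, where $S_{i2}$ is the mode-2 part of $Q_i$. This is nonpositive by Lemma A.3. Consequently,

$$
|A_2|'\le-(g+d_2)|A_2|+\sum_if_{i2}|A_2(s-L_i)|. \tag{22}
$$

Integrating from $-\infty$ gives $(g+d_2-\gamma)[A_2]_\gamma\le\sum_if_{i2}\mathrm e^{\gamma L_i}[A_2]_\gamma$. By Eq. (20), $A_2=0$.

The identities $\langle|\cos|\rangle=2/\pi$ and $\langle|\cos|\sin^2\rangle=2/(3\pi)$ now reduce the equation for $A_1$ to Eq. (13). ∎

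To compare a solution $W$ of $(\mathrm E_a)$ with a solution $\tilde W$ of $(\mathrm E_{\tilde a})$, write $\delta Q_i=Q_i-\tilde Q_i$, and similarly for the other quantities. Then

$$
\delta T_i=\tilde n_i\,\delta Q_i+Q_i\,\delta n_i+\frac1{L_i}\int\big[\tilde\Pi_i\,\delta Q_i(s-L_i\xi)+Q_i(s-L_i\xi)\,\delta\Pi_i\big]\mathfrak m_i(\mathrm d\xi). \tag{23}
$$

When $aW$ and $\tilde a\tilde W$ are uniformly bounded,

$$
|\delta n_i|\le C|aW-\tilde a\tilde W|,\qquad|\delta\Pi_i|\le\int_{s-L_i\xi}^s|\delta n_i|. \tag{24}
$$

**Lemma A.5** (Limits of differences). *Let $\Phi(0)\ge0$ and $a,\tilde a\to R_*$, and let $W$ and $\tilde a\tilde W$ be uniformly bounded. Suppose that both envelopes converge to $(A,0)$, with $A=\mathrm e^{\mathrm i(\nu_*s+\varphi_0)}$. Let $\Delta>0$ be a sequence such that $a-\tilde a=\iota\Delta$ and $H=(W-\tilde W)/\Delta$ satisfies $|H|\le C\mathrm e^{-\gamma s}$ for $s\le s_+$. Then the envelopes of $H$ subconverge to $(Ah,0)$, where $h$ solves Eq. (19).*

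*Proof.* By Eqs. (20), (23) and (24), the envelopes of $H$ are locally equi-Lipschitz. Let $(Ah,h_2)$ be a limit, and put $\varphi=\omega_1s/\epsilon+\nu_*s+\varphi_0$.

If $e_{i1}=0$, then $\tilde n_i\to0$ and $Q_i\to0$, so only the linear term of Eq. (23) survives. This agrees with the conclusions below, because $c_i=0$.

Let $e_{i1}\ne0$. Outside a set whose measure tends to zero locally, $\alpha_i$ and $\tilde\alpha_i$ both have the sign of $e_{i1}\cos\varphi$. Moreover, $x\mapsto|x|\big(1/\mu_i(\epsilon x)-1/\mu_i(0)\big)$ has Lipschitz constant $O(\epsilon)$ on bounded sets. Up to locally bounded errors that vanish in $L^1_{\rm loc}$, therefore,

$$
\begin{aligned}
&\tilde n_i=\frac\pi2c_iR_*|\cos\varphi|,\qquad Q_i=\frac{e_{i1}}{\omega_1}\sin\varphi,\qquad
\frac{\delta Q_i}\Delta=\frac{e_{i1}}{\omega_1}\operatorname{Im}(h\mathrm e^{\mathrm i\varphi})+\frac{e_{i2}}{\omega_2}\operatorname{Im}H_2,\\
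&\frac{\delta n_i}\Delta=\frac\pi2c_i\operatorname{sgn}(\cos\varphi)\Big[\iota\cos\varphi+R_*\operatorname{Re}(h\mathrm e^{\mathrm i\varphi})+R_*\frac{e_{i2}}{e_{i1}}\operatorname{Re}H_2\Big].
\end{aligned}
$$

Equation (21) still applies, by $L^1$ approximation of the sign factor. By (H.2), $\omega_2/\omega_1$ is not an integer. Hence $\delta n_i/\Delta\rightharpoonup c_i\varrho$ and, locally uniformly,

$$
\tilde\Pi_i\to\mathrm e^{-c_iR_*L_i\xi},\qquad\frac{\delta\Pi_i}\Delta\to-\mathrm e^{-c_iR_*L_i\xi}\int_{s-L_i\xi}^sc_i\varrho .
$$

The contribution of $k_i$ vanishes as in Lemma A.4.

It remains to average $(\tilde n_i\,\delta Q_i+Q_i\,\delta n_i)/\Delta$. The terms containing $H_2$ have frequencies in $2\omega_1\mathbb Z\pm\omega_2$. They do not contribute to mode 1, and they contribute $-\frac12R_*\sum_i\phi_ib_{i2}c_ih_2$ to $h_2'$. The other terms contain only odd multiples of $\omega_1$, and do not contribute to mode 2. Thus $h_2$ satisfies Eq. (22) and vanishes.

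Since $\langle|\cos|\cos^2\rangle=4/(3\pi)$, the mean of the latter terms against $\mathrm e^{-\mathrm i\varphi}$ is $-\mathrm ic_ie_{i1}(R_*h+\varrho)/(3\omega_1)$. Collecting terms gives

$$
h'+\mathrm i\nu_*h=(g-d)h-\beta(R_*h+\varrho)+\sum_if_iG_i\Big(h(s-L_i)-\int_{s-L_i}^sc_i\varrho\Big).
$$

Subtracting $h$ times Eq. (5), with $\Phi(R_*)=0$, yields Eq. (19). ∎

**Lemma A.6** (Eigenvalue). *If Eq. (6) has a root $\lambda_0$ with $\operatorname{Re}\lambda_0\ge0$, then for small $\epsilon$ the linearisation has an eigenvalue $\Lambda=\mathrm i\omega_1+\epsilon(\lambda_0+o(1))$. It yields a two-dimensional real space of solutions of $(\mathrm E_0)$.*

*Proof.* Regard $Z_1,\bar Z_1,Z_2,\bar Z_2$ as independent unknowns proportional to $\mathrm e^{\Lambda s/\epsilon}$, with $\Lambda=\mathrm i\omega_1+\epsilon\lambda$ and $\lambda$ near $\lambda_0$. The characteristic matrix of $(\mathrm E_0)$ equals

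$$
\frac{\mathrm i}{\epsilon}\operatorname{diag}\{0,\ 2\omega_1,\ \omega_1-\omega_2,\ \omega_1+\omega_2\}+O(1).
$$

Its first diagonal entry is $\lambda-g+\sum_i\phi_ib_{i1}\hat{\mathfrak m}_i(\Lambda/V_i)/(2L_i)$. Eliminating the other three unknowns changes this by $O(\epsilon)$. The resulting holomorphic function converges locally uniformly to the difference of the two sides of Eq. (6). Hurwitz's theorem gives a zero $\lambda\to\lambda_0$.

The corresponding eigenfunction of Eqs. (1)-(2) has $z_i=u_i(1-\mathrm e^{-\Lambda\xi/V_i})/\Lambda$, with $u_i=V_iy_i/\hat P_i(\Lambda/V_i)$. Its real and imaginary parts give the stated solutions. ∎

### A.4 Proof of Theorem 3.1

Three standard facts are used at fixed $\epsilon$. In the first two, the equation is $\dot X=\mathscr LX+\mathscr N(X)$, where $\mathscr L$ generates a $C_0$-semigroup and $\mathscr N(0)=0$.

**(F.1)** If $\mathscr L$ has an eigenvalue with positive real part, and $\mathscr N$ is continuous with $\|\mathscr N(X)\|\le C\|X\|^2$ near zero, then zero is unstable [16].

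**(F.2)** Suppose that the semigroup is eventually compact, and that the Lipschitz constant of $\mathscr N$ on a ball tends to zero with the radius. Then the solutions that stay in a small ball for all $t\ge0$ lie on a Lipschitz centre-stable manifold, whose codimension is the dimension of the unstable subspace [17].

Both apply to Eqs. (1)-(2), whose nonlinearity is $-\kappa_i(z_i-(1-\phi_i)y_i)$. Eventual compactness follows as in Lemma A.1.

**(F.3)** A compact invariant set $\mathcal M\subset\mathcal A$ is asymptotically stable if, for some $\delta>0$, it contains every entire solution that stays within distance $\delta$ of it for all $t\le0$.

Indeed, if $\mathcal M$ were unstable, solutions starting ever closer to it, translated to their first exit times from a small neighbourhood, would subconverge to a forbidden entire solution. Stability and the hypothesis then place nearby $\omega$-limit sets inside $\mathcal M$.

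The marginal case also needs a uniform linear estimate.

**Lemma A.7** (Marginal estimate). *Let $\Phi(0)=0$ and $s_0=0$. For small $\epsilon$, every solution $H$ of $(\mathrm E_0)$ on $(-\infty,0]$ with additional forcing $\mathcal F$ and with $[H]_\gamma<\infty$ satisfies*

$$
[H]_\gamma\le C\big(|H_1(0)|+[\mathcal F]_\gamma\big).
$$

*Proof.* Otherwise, there is a sequence with $[H]_\gamma=1$, $H_1(0)\to0$ and $[\mathcal F]_\gamma\to0$. Choose $s_1\le0$ with $\mathrm e^{\gamma s_1}|H(s_1)|\ge1/2$.

If $s_1$ stays bounded, Lemma A.4 gives a nonzero limiting envelope $(A,0)$ with $A(0)=0$. If $s_1\to-\infty$, the same lemma applied to $\mathrm e^{\gamma s_1}H(s_1+\cdot)$ gives a nonzero limit on $\mathbb R$ with $|A|\le\mathrm e^{-\gamma s}$. Both are impossible, because $|A|$ is constant by Proposition A.2. ∎

*Proof of Theorem 3.1.* Any sequence of speeds tending to zero has a subsequence with convergent phases. It therefore suffices to prove the assertions along such a sequence, for all sufficiently small $\epsilon$. It will be shown that one of two alternatives holds:

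- **(I)** $\mathcal A=\{0\}$.
- **(II)** There is a nonreal eigenvalue with positive real part, and $\mathcal A$ consists of zero, one periodic orbit $\Gamma$, and solutions running from zero to $\Gamma$.

A preliminary observation concerns $\Phi(0)\ne0$. In this case, there is $\delta>0$ such that, for small $\epsilon$,

$$
\sup_s|Z(s)|>\delta\quad\text{for every nonzero solution in }\mathcal A. \tag{25}
$$

If not, divide by $a=\sup|Z|\to0$ and translate. Lemma A.4 then gives a nonzero bounded entire solution of Eq. (13) with $a=0$. Its Fourier transform is supported on the frequencies of the imaginary roots of Eq. (6), and Proposition 3.1 shows that there are none.

**Case 1: $\Phi(0)<0$.** Lemma A.4 and Proposition A.1 give $\sup_{\mathcal A}|Z|\to0$. With Eq. (25), this proves (I).

**Case 2: $\Phi(0)>0$.** Lemma A.6 provides an unstable eigenvalue. By (F.1) and the stability of $\mathcal A$, it follows that $\mathcal A\ne\{0\}$.

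Take $\delta<R_*/2$ in Eq. (25). The bounded entire solutions of Eq. (13) with $a=1$ and $|A(0)|\ge\delta$ form a compact family. By Proposition A.1 and Dini's theorem, $|A(s)|\to R_*$ uniformly on this family as $s\to\infty$. Given $\delta'\in(0,\delta)$, Lemma A.4 thus provides $\tau>0$ such that, for small $\epsilon$ and all solutions in $\mathcal A$,

$$
|Z(0)|\ge\delta\quad\Longrightarrow\quad\big||Z_1(s)|-R_*\big|+|Z_2(s)|\le\delta'\quad\text{for }s\in[\tau,2\tau]. \tag{26}
$$

By iteration, the conclusion holds for all $s\ge\tau$.

Let $\Gamma$ be the union of the solutions in $\mathcal A$ with $|Z|\ge\delta$ throughout. By Eqs. (25) and (26), every nonzero solution in $\mathcal A$ converges to $\Gamma$, which is therefore nonempty. A solution outside $\Gamma$ has $|Z|<\delta$ for all sufficiently negative $s$, so its $\alpha$-limit set is $\{0\}$ by Eq. (25). Moreover, $|Z_1|\to R_*$ and $Z_2\to0$ uniformly on $\Gamma$ as $\epsilon\to0$. Limiting envelopes of solutions in $\Gamma$ are hence rotating waves, and $(\arg Z_1)'=\omega_1/\epsilon+O(1)$.

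It remains to show that only one solution in $\Gamma$ has $Z_1(0)>0$. Suppose that there are two along a subsequence, and divide them by $R_*$ to obtain $W$ and $\tilde W$. Put $\Delta=[W-\tilde W]_\gamma>0$ and $H=(W-\tilde W)/\Delta$, and choose $s_1$ as in Lemma A.7.

If $s_1$ stays bounded, both envelopes tend to $(\mathrm e^{\mathrm i\nu_*s},0)$. Lemma A.5 gives a nonzero solution $h$ of Eq. (19), with $\iota=0$ and $h(0)$ real. This contradicts Proposition A.2.

If $s_1\to-\infty$, translate by $s_1$ and replace $\Delta$ by $\Delta\mathrm e^{-\gamma s_1}$. The latter is bounded, since it does not exceed $2|W(s_1)-\tilde W(s_1)|$. The two limiting rotating waves then differ by $O(\mathrm e^{-\gamma s})$ on $\mathbb R$, so they coincide. Lemma A.5 gives a nonzero $h$ on $\mathbb R$ with $|h|\le\mathrm e^{-\gamma s}$, which again contradicts Proposition A.2.

Thus $\Gamma$ is a single periodic orbit, on which $Z_1$ makes one turn per period. This proves (II).

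**Case 3: $\Phi(0)=0$.** As in Case 1, $\sup_{\mathcal A}|Z|\to0$. By Eqs. (23) and (24), a difference $W-\tilde W$ solves $(\mathrm E_0)$ with a forcing that satisfies

$$
[\mathcal F]_\gamma\le C\big(\|\tilde a\tilde W\|_\infty+\tilde a\|W\|_\infty\big)[W-\tilde W]_\gamma+C|a-\tilde a|\,\|W\|_\infty^2. \tag{27}
$$

*Reduction to the plane.* Take $a=\tilde a=1$. Lemma A.7 and Eq. (27) give, for any two solutions in $\mathcal A$ and any reference point,

$$
[Z-\tilde Z]_\gamma\le C|Z_1(s_0)-\tilde Z_1(s_0)|. \tag{28}
$$

Thus $Z_1$ is injective on $\mathcal A$. Taking $\tilde Z=0$ and using Eq. (12) shows that nonzero solutions satisfy

$$
|Z|\le C|Z_1|,\qquad Z_1'/Z_1=\mathrm i\omega_1/\epsilon+O(1). \tag{29}
$$

Each nonzero solution is consequently a graph $|Z_1|=R(\varphi)$ over $\varphi=\arg Z_1\in\mathbb R$, and two graphs that meet coincide. Comparing $R$ with $R(\cdot+2\pi)$ shows that the sequence $R(2\pi n)$ is constant or strictly monotone. By compactness and injectivity, its limits correspond to zero or to periodic orbits. Every nonzero solution in $\mathcal A$ is therefore periodic with one turn, or connects two distinct objects among zero and the periodic orbits.

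*Comparison of amplitudes.* Suppose that a periodic solution exists, with $Z_1(0)=a>0$, and put $W=Z/a$. By Eq. (29), $W$ is uniformly bounded. Two situations will be excluded:

1. There is another periodic solution with $\tilde Z_1(0)=\tilde a\in(0,a)$. Put $\tilde W=\tilde Z/\tilde a$.
2. The eigenvalue of Lemma A.6 has $\operatorname{Re}\Lambda\le0$. Put $\tilde a=0$, and let $\tilde W$ be the associated solution of $(\mathrm E_0)$ with $\tilde W_1(0)=1$.

The solution in the second situation exists. Indeed, $\operatorname{Re}\Lambda=o(\epsilon)$ makes $[\tilde W]_\gamma$ finite, so by Lemma A.7 the map $\tilde W\mapsto\tilde W_1(0)$ is injective on a two-dimensional real space.

In both situations, $\tilde W(s-\tau)=\rho\tilde W(s)$ for some $\rho\ge1$ and some positive $\tau=O(\epsilon)$. Let $\Delta=a-\tilde a$, which tends to zero, and $H=(W-\tilde W)/\Delta$. Since $H_1(0)=0$, Lemma A.7 and Eq. (27) give $[H]_\gamma\le C$.

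By Lemma A.4 and Proposition A.2, the envelopes of $W$ and $\tilde W$ converge to $(\mathrm e^{\mathrm i\nu_*s},0)$. Lemma A.5 applies with $\iota=1$. Since $h(0)=0$, Proposition A.2 identifies its limit as $h=\ell(G)s$. Choose multiples $s_1$ of $\tau$ with $s_1\to-1$. Then $\tilde W_1(s_1)$ is real and at least one, and Lemma 3.1 with Eq. (7) gives

$$
\operatorname{Re}\frac{H_1(s_1)}{\tilde W_1(s_1)}\to-\operatorname{Re}\ell(G)>0. \tag{30}
$$

On the other hand, $W_1(s_1)=\tilde W_1(s_1)+O(\Delta)$, so $\arg W_1(s_1)=O(\Delta)$ modulo $2\pi$. Periodicity gives $W_1=1$ whenever its argument vanishes modulo $2\pi$, and Eq. (29) gives $\mathrm d\log|W_1|/\mathrm d\varphi=O(\epsilon)$. Hence $|W_1(s_1)|\le1+C\epsilon\Delta$, and so $\operatorname{Re}H_1(s_1)\le C\epsilon$. This contradicts Eq. (30).

There is thus at most one periodic orbit $\Gamma$, and it can exist only if $\operatorname{Re}\Lambda>0$. If there is none, (I) holds. If there is one, all other nonzero solutions in $\mathcal A$ connect zero and $\Gamma$. They all run in the same direction, since their graphs cannot cross. If none started at zero, (F.3) would make zero stable, contrary to (F.1). Hence (II) holds.

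**Conclusion.** Under (I), zero is stable and attracts $\mathcal B$, and by (F.1) there is no unstable eigenvalue. Under (II), there is one. The alternatives therefore correspond to cases (a) and (b), and (a) is proved.

Under (II), $\Gamma$ is asymptotically stable by (F.3). The $\omega$-limit set of a solution starting in $\mathcal B$ is a compact invariant subset of $\mathcal A$. Unless it equals $\{0\}$, it meets $\Gamma$, and the solution then converges to $\Gamma$.

Next, consider initial conditions tending to zero whose solutions leave the small ball of (F.2). Their first exit points subconverge to a nonzero point of $\mathcal A$, which lies in the open basin of $\Gamma$. A solution that starts close enough to zero and converges to zero must therefore stay in that ball, and so lies on the centre-stable manifold. The codimension of this manifold is at least two, because the unstable eigenvalue is nonreal. This proves (b).

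Cases 1 and 2, with the continuity of $\Phi$ in the phases, prove (c).

In Cases 2 and 3, $|Z_1|\to R_*$ and $Z_2\to0$ uniformly on $\Gamma$. With the origin chosen so that $Z_1(0)>0$, the envelope of $Z/Z_1(0)$ converges to $(\mathrm e^{\mathrm i\nu_*s},0)$. Evaluating $\arg Z_1$ after a whole number of periods, at a distance $s\to1$, gives $\Omega/\epsilon=\omega_1/\epsilon+\nu_*+o(1)$. It follows that $Z_1=R_*\mathrm e^{\mathrm i\Omega t}+o(1)$ over one period, and hence for all $t$. Since $R_*$ and $\nu_*$ are continuous in the phases, this proves (d). ∎
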